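# Clean Actions, Noisy Energies: The Sharp Defect of Score-Matched Maximum-Entropy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum-entropy (MaxEnt) reinforcement learning with an implicit policy needs a substitute for the policy's log-density. SNARL learns the energy of noise-corrupted actions and evaluates it at clean actions. We ask what remains of soft policy iteration when this energy and the critic are both exact. The answer is governed by $c_d=\frac d2\log\frac43$, where $d$ is the action dimension. At temperature $\tau$ and discount $\gamma$, every solution of the resulting soft Bellman equation is within $\tau c_d/(1-\gamma)$ of the best value the critic assigns to any policy. The constant is sharp up to $0.05$ nats in every dimension as the noise level tends to zero. The loss occurs for a quadratic reward, and for $\gamma>2/3$ a single-state problem can have two solutions this far apart. The proof determines the best constant, $(4/3)^{d/2}$, in the covering lemma for the Gaussian kernel. Finally, among all regular ways of perturbing an action before evaluating the energy, exactly one makes the value unique in every problem: the corruption used in training.

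## 1 Introduction

The analysis of Soft Actor–Critic (SAC) rests on Gibbs' inequality (Haarnoja et al., 2018). Actions drawn from a policy have the smallest average surprisal under that policy's own density. A policy that responds optimally to its own entropy bonus therefore maximizes the regularized return, and the soft value function is unique.

SNARL (Anonymous, 2026) extends SAC to implicit policies by learning a normalized energy through dual score matching (Guth et al., 2025). The energy is trained on corrupted actions down to a noise level $t_{\min}>0$. The actor and critic then evaluate the level-$t_{\min}$ energy at uncorrupted actions. We call this the *clean readout*. The SNARL paper studies normalization error and tracking error. Even when both vanish, the bonus is the surprisal of one distribution evaluated on samples from another, so Gibbs' inequality does not apply.

This raises a question. *With a perfect energy and a perfect critic, does the soft Bellman equation still have one solution, and how far from optimal can a solution be?*

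For a fixed problem, the discrepancy disappears as $t_{\min}\to0$. We show that its worst case does not shrink at all, and we compute it. Our contributions are as follows.

- **A sharp Gibbs inequality.** Under the clean readout, Gibbs' inequality fails by at most $c_d=\frac d2\log\frac43\approx0.144\,d$ nats. For small $t_{\min}$, a sphere and a point mass come within $0.05+d\,t_{\min}/3$ of this bound.
- **The worst case for control.** The quantity $\tau c_d/(1-\gamma)$ bounds the suboptimality of every solution, the distance between solutions, and the average loss of mirror ascent. For the discounts used in practice, all three bounds are sharp up to the same additive error in $c_d$.
- **A unique repair.** Evaluating the energy at freshly corrupted actions restores uniqueness. Every other readout admits multiple solutions, for every discount factor.

## 2 Related work

**MaxEnt RL with Estimated Entropy.** Geist et al. (2019) prove contraction for Bellman operators that maximize a concavely regularized objective. DIME and AMDP develop policy iteration for entropy lower bounds (Celik et al., 2025; Thilges et al., 2026). Lim et al. (2020) estimate the entropy gradient in SAC with a denoising autoencoder. The clean readout is not covered by the regularized theory, because the actor's frozen bonus is not the gradient of the entropy estimate used by the critic. Asadi & Littman (2017) show multiple fixed points for a different backup, the Boltzmann average.

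**Stable and Optimal Policies.** A policy that is optimal for the reward it induces is performatively stable (Perdomo et al., 2020; Mandal et al., 2023). General comparisons between stable and optimal solutions depend on sensitivity constants, which here diverge as $t_{\min}\to0$. Our passage from one inequality to guarantees for both equilibria and learning follows the smoothness method of Roughgarden (2015). The regret argument is that of Even-Dar et al. (2009).

**Kernel-Smoothed Entropies.** For a symmetric kernel, the clean entropy estimate is the similarity-sensitive entropy of Leinster & Cobbold (2012). Gallego-Posada et al. (2020) build a divergence on a conjecture about its concavity, which Miller (2026) refutes. Theis et al. (2016) observe that a wrong model can outscore the true distribution under Parzen-window evaluation. We determine the largest such advantage at the population level and a common bandwidth.

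The closest earlier inequality is the covering lemma of kernel regression (Devroye & Krzyżak, 1989; Györfi et al., 2002). It bounds the integral in (4) below by a dimension-dependent constant obtained from a covering of $\mathbb R^d$. We replace the covering with a Schur test and obtain the best constant, which to our knowledge has not been identified before.

## 3 Preliminaries

Let $\mathcal S$ be a finite state space and $\mathcal A=[-1,1]^d$. Rewards $r(s,a)$ and transition probabilities $p(s'\mid s,a)$ are continuous in $a$. We allow $\sum_{s'}p(s'\mid s,a)\le1$, and the missing mass ends the episode. The discount $\gamma\in(0,1)$ and temperature $\tau>0$ are fixed. A policy assigns to each state a probability measure $\pi_s\in\mathcal P(\mathcal A)$, which need not have a density. We give $\mathcal P(\mathcal A)$ the weak topology, in which it is compact.

**Energies and Readouts.** Write $t=t_{\min}\in(0,1)$ and $\rho=\sqrt{1-t}$, and let $g_\sigma$ be the density of $\mathcal N(0,\sigma I)$. Under variance-preserving corruption, the exact normalized energy of $\pi\in\mathcal P(\mathcal A)$ is

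$$U_\pi(x)=-\log K\pi(x),\qquad K\pi(x)=\int g_t(x-\rho b)\,\pi(\mathrm db).$$

A *readout* is a Markov kernel $R(\mathrm dx\mid a)$ from $\mathcal A$ to $\mathbb R^d$ that is weakly continuous in $a$ and satisfies $\sup_a\int\|x\|^nR(\mathrm dx\mid a)<\infty$ for every $n$. It defines the bonus

$$B_\pi(a)=\int U_\pi(x)\,R(\mathrm dx\mid a).$$

Since $|U_\pi(x)|\le C(1+\|x\|^2)$ uniformly in $\pi$, the bonus is jointly continuous in $(\pi,a)$. SNARL uses the *clean* readout $R(\cdot\mid a)=\delta_a$. The *matched* readout is $R(\cdot\mid a)=\mathcal N(\rho a,tI)$.

**Equilibria.** An exact critic evaluates

$$V^\pi(s)=\mathbb E_\pi\Big[\sum_{n\ge0}\gamma^n\big(r(s_n,a_n)+\tau B_{\pi_{s_n}}(a_n)\big)\,\Big|\,s_0=s\Big].$$

We measure suboptimality against $V^{\rm opt}(s)=\sup_\pi V^\pi(s)$. For $V\in\mathbb R^{\mathcal S}$, let $Q_V(s,a)=r(s,a)+\gamma\sum_{s'}p(s'\mid s,a)V(s')$. The SNARL actor maximizes the expectation of $Q+\tau B$ with both terms frozen. We therefore call $(\pi,V)$ an *equilibrium* if it solves the soft Bellman equation

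$$Q_V(s,a)+\tau B_{\pi_s}(a)\le V(s)\quad\text{for all }s,a,\quad\text{with equality for }a\in\operatorname{supp}\pi_s. \tag{1}$$

Integrating against $\pi_s$ shows that $V=V^\pi$. With the true negative log-density as the bonus, (1) characterizes the SAC optimum.

Equilibria exist. The map sending $\pi$ to the set of policies supported on the maximizers of $Q_{V^\pi}+\tau B_{\pi_s}$ has a closed graph and nonempty convex values, so the Kakutani–Fan–Glicksberg theorem applies.

**Gibbs Defect.** We quantify the failure of Gibbs' inequality by

$$\Delta_R=\max_{\pi,\nu\in\mathcal P(\mathcal A)}\int(B_\nu-B_\pi)\,\mathrm d\nu\ \ge0. \tag{2}$$

## 4 Maximum entropy RL with a clean readout

We first compute the Gibbs defect of the clean readout and then convert it into guarantees for control. All proofs are in Appendix A.

### 4.1 A Sharp Substitute for Gibbs' Inequality

The upper bound comes from splitting the Gaussian kernel into two half-steps.

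**Lemma 1 (Gaussian covering constant).** *Let $\mu$ be a nonzero finite positive measure on $\mathbb R^d$, let $b\in\mathbb R^d$, and let $w>\sigma/4>0$. Then*

$$\int\frac{g_w(x-b)}{(g_\sigma*\mu)(x)}\,\mu(\mathrm dx)\le\Big(1-\frac{\sigma}{4w}\Big)^{-d/2}. \tag{3}$$

*For $w=\sigma$, equality holds at $\mu=\mathcal N(b,\sigma I)$. Hence*

$$\max_\mu\int\frac{g_\sigma(x-b)}{(g_\sigma*\mu)(x)}\,\mu(\mathrm dx)=\Big(\frac43\Big)^{d/2}. \tag{4}$$

The defect involves the logarithm of such a ratio, so a nearly extremal measure should make the ratio constant on its support. This suggests a sphere. Let $\omega$ be uniform on the unit sphere of $\mathbb R^d$, let $\nu_\theta$ be the law of $\theta\omega$, and define

$$\Lambda(\kappa)=\log\mathbb E\,e^{\kappa\omega_1},\qquad \theta_*^2=\frac{2dt}{3\rho},\qquad \ell=\frac{\rho d}{3}-\Lambda\Big(\frac{2d}3\Big).$$

If $dt\le1/2$, then $\theta_*\le1$ and $\nu_{\theta_*}$ is supported in $\mathcal A$.

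**Theorem 2 (Gibbs defect of the clean readout).** *For every $d\ge1$ and $t\in(0,1)$,*

$$\Delta_{\rm clean}\le c_d=\frac d2\log\frac43 .$$

*If $dt\le1/2$, the pair $\pi=\delta_0$, $\nu=\nu_{\theta_*}$ gives*

$$\Delta_{\rm clean}\ge\ell\ge c_d-\frac1{20}-\frac{dt}3 .$$

The same argument applies to Parzen-window evaluation. For a data distribution $\nu$, a model $\pi$ and any bandwidth, (4) and Jensen's inequality give

$$\mathbb E_\nu\log\frac{g_\sigma*\pi}{g_\sigma*\nu}\le c_d .$$

By Lemma A.1, data on a sphere of radius $\sqrt{2d\sigma/3}$ and a model at its center come within $1/20$ of equality.

### 4.2 Guarantees for Actor–Critic Learning

Besides equilibria, we consider a learning rule that refits the critic and the energy exactly after each actor step. For a budget of $N$ steps, *mirror ascent* starts from the uniform policy $\pi^1$ and sets

$$\pi^{j+1}_s(\mathrm da)\ \propto\ \exp\Big(N^{-1/2}\big[Q_{V^{\pi^j}}(s,a)+\tau B_{\pi^j_s}(a)\big]\Big)\,\pi^j_s(\mathrm da).$$

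Its average value is $\bar V_N=\frac1N\sum_{j=1}^NV^{\pi^j}$.

**Theorem 3 (The defect is the worst-case loss).** *Fix a readout $R$.*

*(a) In every MDP, every equilibrium satisfies*

$$V^{\rm opt}-\frac{\tau\Delta_R}{1-\gamma}\le V\le V^{\rm opt}.$$

*The first inequality is an equality for some equilibrium of a single-state MDP.*

*(b) In every MDP and at every state, $\liminf_{N}\bar V_N\ge V^{\rm opt}-\tau\Delta_R/(1-\gamma)$.*

Part (b) does not require the iterates to converge. For the clean readout, both losses are at most $\tau c_d/(1-\gamma)$, regardless of the noise level, the number of states, and the size or smoothness of the rewards.

## 5 Worst-case instances

We now show that learning can incur the full loss and that equilibria can be as far apart as Theorem 3 allows. We then vary the readout and the noise level.

### 5.1 Collapse Under a Quadratic Reward

**Theorem 4 (Learning attains the loss).** *Use the clean readout and let $dt\le1/2$. Consider one state that never terminates, with quadratic reward $r(a)=\tau\log g_t(a)$. Then $V^{\delta_0}=0$ and $V^{\nu_{\theta_*}}=\tau\ell/(1-\gamma)$. Moreover:*

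*(a) Mirror ascent satisfies $\bar V_N\to0$.*

*(b) Let the pushforward actor $a=\theta z/\|z\|$, $z\sim\mathcal N(0,I)$, follow the gradient flow of the SNARL actor objective with an exact critic and energy. Started at $\theta_*$, it converges to $\delta_0$.*

In (b), the actor starts at a nearly optimal policy and its own updates remove the entire advantage. Expanding the sphere would raise the energy at the sampled actions. The actor differentiates with the energy frozen, so it does not see this gain.

### 5.2 Multiple Solutions of the Soft Bellman Equation

**Theorem 5 (Equilibria at the largest distance).** *Use the clean readout, and let $dt\le1/2$ and $\gamma\rho\ge2/3$. There is a single-state MDP, with Lipschitz reward and termination probability, that has the two equilibria*

$$(\delta_0,\ 0)\qquad\text{and}\qquad\Big(\nu_{\theta_*},\ \frac{\tau\ell}{1-\gamma}\Big).$$

Each equilibrium sustains itself. A high continuation value makes the actions on the sphere worth taking, and their entropy bonus produces that value. A low continuation value favors the point mass, which earns the low value.

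Table 1 evaluates the bounds at settings used by SNARL.

**Table 1:** Largest distance between two equilibrium values over all MDPs with the given $d$ and $\gamma$, at $t=10^{-4}$. The entries follow from Theorems 2, 3 and 5 and are not measurements on these tasks.

| Source of $d$ and $\gamma$ | $d$ | $\gamma$ | Lower bound | Upper bound |
|---|---|---|---|---|
| MuJoCo Humanoid | 17 | 0.99 | $239\,\tau$ | $245\,\tau$ |
| Playground G1 | 29 | 0.97 | $137\,\tau$ | $140\,\tau$ |
| DeepMind Control dog | 38 | 0.99 | $541\,\tau$ | $547\,\tau$ |

### 5.3 Changing the Readout or the Noise Level

**Arbitrary readouts.** One could try to remove the defect by shrinking the action, adding a different noise, or applying a finite quadrature rule with positive weights. None of these restores uniqueness.

**Theorem 6 (Only the matched readout works).** *Fix any $d$, $t$, $\tau$ and $\gamma$. For a readout $R$, the following are equivalent:*

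1. *$R$ is the matched readout.*
2. *$\Delta_R=0$.*
3. *In every MDP, all equilibria have the same value function.*

*If they fail, some single-state MDP has two equilibria with different values.*

The matched readout replaces $U(s,a,t)$ by $U(s,\rho a+\sqrt t\,z,t)$ with fresh Gaussian $z$, so a sampled update still takes one forward pass. It makes the actor and critic agree on one regularizer, the entropy of the corrupted policy. That regularizer still differs from the policy's own entropy. In particular, $\delta_0$ remains an equilibrium for the reward of Theorem 4.

**Partial noise.** The defect decays quadratically as the readout approaches the matched one.

**Proposition 7.** *Let $t\le1/2$ and $R(\cdot\mid a)=\mathcal N(\rho a,utI)$ with $u\in[0,1]$. Then*

$$\frac{d(1-u)^2}{8}\le\Delta_R\le\frac{d(1-u)^2}{2}.$$

**A fixed problem.** The instances above depend on $t$, and this is necessary. Let $V^{\rm soft}$ be the usual MaxEnt value, which solves $V(s)=\tau\log\int_{\mathcal A}e^{Q_V(s,a)/\tau}\,\mathrm da$.

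**Proposition 8.** *Under the clean readout, every equilibrium satisfies $V\ge V^{\rm soft}$. For a fixed MDP, $\|V-V^{\rm soft}\|_\infty\to0$ as $t\to0$, uniformly over equilibria.*

## 6 Conclusion

Evaluating a noisy energy at clean actions costs up to $\frac d2\log\frac43$ nats per step. This constant is sharp for suboptimality, for learning, and for the distance between solutions of the soft Bellman equation. Lowering the noise level does not improve the worst case, and only the matched readout removes it.

The analysis assumes exact networks and a fixed temperature. The extremal policies have width of order $\sqrt t$ per coordinate, and we do not claim that they occur in SNARL's benchmarks. Automatic temperature tuning and the exact constant in Proposition 7 remain open.

## Reproducibility Statement

Section 3 lists the standing assumptions, and Appendix A proves every numbered result. No claim relies on an experiment.

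## A Derivation

We prove the two inequalities first, then the control guarantees, and finally the results of Section 5.

### A.1 Proof of Lemma 1

*Step 1: a Schur test.* Let $\psi\in L^2(\mathbb R^d)$ and $f=g_{\sigma/2}*\mu>0$. By Cauchy–Schwarz,

$$(g_{\sigma/2}*\psi)^2\le\big(g_{\sigma/2}*(\psi^2/f)\big)\,(g_{\sigma/2}*f).$$

The last factor equals $g_\sigma*\mu$. Divide by it and integrate against $\mu$. Tonelli's theorem and the symmetry of $g_{\sigma/2}$ give

$$\int\frac{(g_{\sigma/2}*\psi)^2}{g_\sigma*\mu}\,\mathrm d\mu\le\int\frac{\psi^2}{f}\,(g_{\sigma/2}*\mu)\,\mathrm dx=\|\psi\|_2^2. \tag{5}$$

*Step 2: a Gaussian test function.* We have $\sqrt{g_w}=(8\pi w)^{d/4}g_{2w}$. Take $\psi=(8\pi w)^{d/4}g_{2w-\sigma/2}(\cdot-b)$, so that $(g_{\sigma/2}*\psi)^2=g_w(\cdot-b)$. Since $\|g_\lambda\|_2^2=(4\pi\lambda)^{-d/2}$,

$$\|\psi\|_2^2=\Big(\frac{2w}{2w-\sigma/2}\Big)^{d/2},$$

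which proves (3).

*Step 3: equality.* For $w=\sigma$ and $\mu=\mathcal N(b,\sigma I)$, the integral is

$$\int \frac{g_\sigma^2}{g_{2\sigma}}\,\mathrm dx=(\pi\sigma)^{-d/2}\int e^{-3\|x\|^2/(4\sigma)}\,\mathrm dx=(4/3)^{d/2}.\qquad\square$$

### A.2 Proof of Theorem 2

The lower bound needs an estimate of $\Lambda$ that is uniform in the dimension. The bound on $\Lambda'$ used below is of the type introduced by Amos (1974), and we verify it directly.

**Lemma A.1.** *For every $d\ge1$ and $\kappa\ge0$, we have $\Lambda(\kappa)\le\kappa^2/(2d)$. Also*

$$\Lambda(2d/3)\le \frac d3-c_d+\Big(\frac13-\log\frac43\Big)<\frac d3-c_d+\frac1{20}.$$

*Proof.* The radial function $x\mapsto\mathbb E e^{\langle x,\omega\rangle}$ equals its own Laplacian. Hence $y=\Lambda'$ satisfies $y(0)=0$ and

$$y'+y^2+\frac{d-1}\kappa\,y-1=0 .$$

Put $m=d/2$, $q=\sqrt{\kappa^2+(m+1)^2}$, $D=m-1+q\ge2m$, and $\bar y=\kappa/D$. Then

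$$D^2\Big(\bar y'+\bar y^2+\frac{d-1}\kappa\bar y-1\Big)=D(2m-D)+\kappa^2\Big(1-\frac1q\Big)=\frac{(q-m-1)^2}{q}\ge0 .$$

It follows that $(\bar y-y)\,\kappa^{d-1}\exp\int_0^\kappa(\bar y+y)$ is nondecreasing. It vanishes at zero, so $y\le\bar y\le\kappa/d$. Integration gives the first claim.

Now let $q_0=\sqrt{\kappa^2+m^2}$ and $D_0=m+q_0$. Convexity in $m$ gives $q-q_0\ge m/q_0$, so $D_0-D\le1-m/q_0$. Therefore

$$\bar y=\frac{\kappa}{D_0}+\frac{\kappa(D_0-D)}{DD_0}\le\frac{\kappa}{D_0}+\frac{\kappa(1-m/q_0)}{2mD_0}.$$

Integrate over $0\le\kappa\le4m/3$ and substitute $x=q_0/m$:

$$\Lambda(2d/3)\le m\int_1^{5/3}\frac{x\,\mathrm dx}{1+x}+\frac12\int_1^{5/3}\frac{x-1}{x+1}\,\mathrm dx=m\Big(\frac23-\log\frac43\Big)+\frac13-\log\frac43 .$$

Finally, $\frac13-\log\frac43<0.046$. $\square$

*Proof of Theorem 2. Step 1: symmetrizing the channel.* Set $\sigma=t/\rho$. The identity

$$\|x-\rho b\|^2=\rho\|x-b\|^2+(1-\rho)\|x\|^2-\rho(1-\rho)\|b\|^2$$

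gives

$$g_t(x-\rho b)=\varphi(x)\,g_\sigma(x-b)\,v(b),\qquad \varphi(x)=\rho^{-d/2}e^{-\frac{(1-\rho)\|x\|^2}{2t}},\qquad v(b)=e^{\frac{(1-\rho)\|b\|^2}{2\sigma}}. \tag{6}$$

Fix $\nu\in\mathcal P(\mathcal A)$ and $b\in\mathcal A$, and let $\mu=v\nu$. Then $K\nu=\varphi\cdot(g_\sigma*\mu)$, and

$$I(b):=\int\frac{g_t(a-\rho b)}{K\nu(a)}\,\nu(\mathrm da)=\int\frac{g_\sigma(a-b)\,v(b)/v(a)}{(g_\sigma*\mu)(a)}\,\mu(\mathrm da).$$

*Step 2: the upper bound.* Completing the square, the last numerator equals

$$(2-\rho)^{-d/2}\exp\Big(\frac{(1-\rho)^2\|b\|^2}{2\sigma(2-\rho)}\Big)\;g_{\sigma/(2-\rho)}\Big(a-\frac b{2-\rho}\Big).$$

Since $1-\rho=t/(1+\rho)$,

$$\frac{(1-\rho)^2}{\sigma(2-\rho)}=\frac{\rho\,t}{(1+\rho)^2(2-\rho)}\le\frac t4 .$$

Apply (3) with $w=\sigma/(2-\rho)$, and use $\|b\|^2\le d$ and $(2-\rho)(2+\rho)=3+t$:

$$I(b)\le\Big(\frac{4e^{t/4}}{3+t}\Big)^{d/2}\le\Big(\frac43\Big)^{d/2}.$$

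The last step uses $e^{t/4}\le1+t/3$, which holds at $t=0$ and $t=1$ and hence on $[0,1]$ by convexity. For any $\pi$, Jensen's inequality now gives

$$\int(U_\nu-U_\pi)\,\mathrm d\nu\le\log\int\frac{K\pi}{K\nu}\,\mathrm d\nu=\log\int I\,\mathrm d\pi\le c_d .$$

*Step 3: the lower bound.* Expanding the Gaussian kernel gives

$$U_{\nu_\theta}(x)-U_{\delta_0}(x)=\frac{\rho^2\theta^2}{2t}-\Lambda\Big(\frac{\rho\theta\|x\|}t\Big). \tag{7}$$

At $\theta=\|x\|=\theta_*$ this equals $\ell$. Lemma A.1 and $1-\rho\le t$ give $\ell\ge c_d-1/20-dt/3$. $\square$

### A.3 Proof of Theorem 3

For a policy $\nu$, let

$$(T^\nu W)(s)=\int\big(Q_W(s,a)+\tau B_{\nu_s}(a)\big)\,\nu_s(\mathrm da).$$

This map is affine, monotone and a $\gamma$-contraction, with fixed point $V^\nu$. Iterating it shows that, for any constant $c\ge0$,

$$T^\nu W\le W+c\quad\Longrightarrow\quad V^\nu\le W+\frac c{1-\gamma}. \tag{8}$$

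*Part (a).* Let $(\pi,V)$ be an equilibrium and $\nu$ any policy. By (2) and then (1),

$$(T^\nu V)(s)\le\int(Q_V+\tau B_{\pi_s})\,\mathrm d\nu_s+\tau\Delta_R\le V(s)+\tau\Delta_R .$$

Now (8) gives the first inequality. The second holds because $V=V^\pi$.

For equality, let $(\pi,\nu)$ attain (2). Take one state that never terminates, with $r=-\tau B_\pi$. Then $(\pi,0)$ is an equilibrium and $V^\nu=\tau\Delta_R/(1-\gamma)$.

*Part (b).* Put

$$F_j(s,a)=Q_{V^{\pi^j}}(s,a)+\tau B_{\pi^j_s}(a)-V^{\pi^j}(s).$$

Then $\int F_j\,\mathrm d\pi^j_s=0$, and $|F_j|\le M$ for a constant independent of $j$ and $N$. Let each $\nu_s$ have a bounded density, and write $\eta=N^{-1/2}$. The update rule and Hoeffding's lemma give

$$\mathrm{KL}(\nu_s\|\pi^j_s)-\mathrm{KL}(\nu_s\|\pi^{j+1}_s)=\eta\int F_j\,\mathrm d\nu_s-\log\int e^{\eta F_j}\,\mathrm d\pi^j_s\ge\eta\int F_j\,\mathrm d\nu_s-\frac{\eta^2M^2}2 .$$

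Summing over $j$,

$$\frac1N\sum_{j=1}^N\int F_j\,\mathrm d\nu_s\le\frac{\mathrm{KL}(\nu_s\|\pi^1_s)+M^2/2}{\sqrt N}. \tag{9}$$

By (2), $(T^\nu V^{\pi^j}-V^{\pi^j})(s)\le\int F_j\,\mathrm d\nu_s+\tau\Delta_R$. Since $T^\nu$ is affine, averaging gives

$$T^\nu\bar V_N\le\bar V_N+\tau\Delta_R+O(N^{-1/2}).$$

By (8), $\liminf_N\bar V_N\ge V^\nu-\tau\Delta_R/(1-\gamma)$. Policies with bounded densities are weakly dense and $V^\nu$ is continuous in $\nu$, so we may take the supremum over all policies. $\square$

### A.4 Proof of Theorem 4

Here $r=-\tau U_{\delta_0}$. Let $f_\pi=r+\tau U_\pi$, so that $V^\pi=(1-\gamma)^{-1}\int f_\pi\,\mathrm d\pi$. The two stated values follow from (7).

*Part (a).* If $\pi$ is invariant under $a\mapsto-a$, then

$$f_\pi(a)=-\tau\log\int\cosh\Big(\frac{\rho\langle a,b\rangle}t\Big)\,e^{-\rho^2\|b\|^2/(2t)}\,\pi(\mathrm db).$$

This function is even, so all mirror ascent iterates are symmetric. It is also maximized at $a=0$. Thus

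$$\Phi(\pi)=f_\pi(0)-\int f_\pi\,\mathrm d\pi$$

is continuous and nonnegative on the compact set of symmetric measures. If $\Phi(\pi)=0$, then $\langle a,b\rangle=0$ for all $a,b\in\operatorname{supp}\pi$, and taking $a=b$ gives $\pi=\delta_0$. By compactness, for each $\varepsilon>0$ there is $C_\varepsilon$ such that every symmetric $\pi$ satisfies

$$|V^\pi|\le\varepsilon+C_\varepsilon\Phi(\pi).$$

In this MDP, $F_j(0)=\Phi(\pi^j)$, and the functions $F_j$ are equicontinuous over all $j$ and $N$. Apply (9) with $\nu$ uniform on a small ball around zero. Letting $N\to\infty$ and then shrinking the ball gives $\frac1N\sum_j\Phi(\pi^j)\to0$. Hence $\bar V_N\to0$.

*Part (b).* The actor's law is $\nu_\theta$, and the continuation term in $Q$ does not depend on the action. Differentiating through the action with the energy frozen, (7) gives

$$\dot\theta=\mathbb E\big\langle\omega,\nabla f_{\nu_\theta}(\theta\omega)\big\rangle=-\frac{\tau\rho\theta}{t}\,\Lambda'\Big(\frac{\rho\theta^2}t\Big).$$

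The right side is smooth, vanishes at zero, and is negative for $\theta>0$. Therefore $\theta$ decreases to zero. $\square$

### A.5 Proofs of Theorems 5 and 6

Both proofs use the following construction.

**Lemma A.2 (Two equilibria).** *Fix a readout, let $\pi,\nu\in\mathcal P(\mathcal A)$, and set $L=\tau(B_\nu-B_\pi)$. Suppose that $G>0$ satisfies*

$$L\le G\ \text{ on }\operatorname{supp}\pi,\qquad L\ge(1-\gamma)G\ \text{ on }\operatorname{supp}\nu .$$

*Then $(\pi,0)$ and $(\nu,G)$ are equilibria of the same single-state MDP.*

*Proof.* Let the probability $p(a)$ of continuing be $(G-L(a))/(\gamma G)$, clipped to $[0,1]$. Define

$$r(a)=\min\big\{-\tau B_\pi(a),\ \ G-\tau B_\nu(a)-\gamma G\,p(a)\big\}.$$

Both functions are continuous. The two entries of the minimum give the inequality in (1) for $(\pi,0)$ and for $(\nu,G)$, respectively.

The second entry minus the first is $G-L-\gamma Gp$. On $\operatorname{supp}\pi$ the unclipped probability is nonnegative, so clipping can only lower it, and the first entry is the minimum. On $\operatorname{supp}\nu$ the unclipped probability is at most one, so clipping can only raise it, and the second entry is the minimum. These are the required equalities. $\square$

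*Proof of Theorem 5.* Take $\pi=\delta_0$, $\nu=\nu_{\theta_*}$ and $G=\tau\ell/(1-\gamma)$. By (7), $L=(1-\gamma)G$ on the sphere and $L(0)=\tau\rho d/3$. Lemma A.1 and $\gamma\rho\ge2/3$ give

$$\Lambda(2d/3)\le\frac{2d}9\le\frac{\gamma\rho d}3 .$$

Hence $\ell\ge(1-\gamma)\rho d/3$, that is, $G\ge L(0)>0$. Lemma A.2 applies. The energies are smooth, so the resulting $p$ and $r$ are Lipschitz on $\mathcal A$. $\square$

*Proof of Theorem 6.* For the matched readout, $\int(B_\nu-B_\pi)\,\mathrm d\nu=-\mathrm{KL}(K\nu\|K\pi)\le0$, so statement 1 implies statement 2. Theorem 3(a) shows that 2 implies 3. It remains to construct two equilibrium values when $R$ is not matched.

*Step 1: an incorrect moment.* By weak continuity, there is an interior point $a_0$ of $\mathcal A$ with $R(\cdot\mid a_0)\ne\mathcal N(\rho a_0,tI)$. Put $y=(x-\rho a_0)/\sqrt t$, and let $\mathrm{He}_\beta$ denote the probabilists' Hermite polynomials. A Gaussian law is determined by its moments, so for some multi-index $\beta\ne0$ the function

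$$h(a)=\int\mathrm{He}_\beta(y)\,R(\mathrm dx\mid a)$$

satisfies $h(a_0)\ne0$. The assumptions on $R$ make $h$ continuous. Let $n=|\beta|$.

*Step 2: two policies that detect it.* Consider the finite-difference measure

$$\sum_{\alpha\le\beta}(-1)^{|\beta-\alpha|}\binom\beta\alpha\delta_\alpha .$$

Among monomials of degree at most $n$, it annihilates all except $b^\beta$. In particular, its positive and negative parts have equal mass. Normalize them to probability measures $\hat\pi$ and $\hat\nu$. Let $\pi_\varepsilon$ and $\nu_\varepsilon$ be their images under $b\mapsto a_0+\varepsilon\sqrt t\,b/\rho$. These are supported in $\mathcal A$ for small $\varepsilon>0$. We have

$$\frac{K\pi_\varepsilon(x)}{g_t(x-\rho a_0)}=Z_{\hat\pi}(\varepsilon,y):=\int e^{\varepsilon\langle y,b\rangle-\varepsilon^2\|b\|^2/2}\,\hat\pi(\mathrm db)=\sum_\alpha\frac{\varepsilon^{|\alpha|}\mathrm{He}_\alpha(y)}{\alpha!}\int b^\alpha\,\mathrm d\hat\pi,$$

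and likewise for $\nu_\varepsilon$. Both series have constant term one, and their difference begins with $c\,\varepsilon^n\mathrm{He}_\beta(y)$ for a constant $c\ne0$. The difference of their logarithms begins with the same term.

For $|\varepsilon|\le1$, each series satisfies $|\partial_\varepsilon^jZ|/Z\le C_j(1+\|y\|)^j$. Hence $|\partial_\varepsilon^{n+1}\log Z|\le C(1+\|y\|)^{n+1}$. Taylor's theorem and the moment bounds on $R$ give, uniformly in $a$,

$$L(a)=\tau\big(B_{\nu_\varepsilon}(a)-B_{\pi_\varepsilon}(a)\big)=\tau c\,\varepsilon^nh(a)+O(\varepsilon^{n+1}).$$

*Step 3: the MDP.* Let $\lambda_\varepsilon=\tau c\,\varepsilon^nh(a_0)$. After exchanging the two policies if necessary, $\lambda_\varepsilon>0$. Both supports shrink to $a_0$, so $L=(1+o(1))\lambda_\varepsilon$ on them. Set $G=\lambda_\varepsilon/\sqrt{1-\gamma}$. For small $\varepsilon$ we have $(1-\gamma)G\le L\le G$ on both supports, and Lemma A.2 applies. $\square$

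### A.6 Proofs of Propositions 7 and 8

*Proof of Proposition 7.* Let $\mu$ be the law of $\rho a+\sqrt{ut}\,z$, with $a\sim\nu$ and $z$ an independent standard Gaussian. The integral in (2) equals $\int\log(K\pi/K\nu)\,\mathrm d\mu$.

If $u\ge1/2$, write this as $\mathrm{KL}(\mu\|K\nu)-\mathrm{KL}(\mu\|K\pi)$. By joint convexity of the divergence, it is at most

$$\mathrm{KL}\big(\mathcal N(0,utI)\,\|\,\mathcal N(0,tI)\big)=\frac d2\int_u^1\frac{1-x}x\,\mathrm dx\le\frac{d(1-u)^2}2 .$$

If $u\le1/2$, use $K\nu=g_{(1-u)t}*\mu$. Jensen's inequality and (3) with $w=t$ give the bound

$$\frac d2\log\frac4{3+u}\le\frac{d(1-u)}6\le\frac{d(1-u)^2}3 .$$

For the lower bound, let $\lambda=(1-u)/2$, let $\pi=\delta_0$, and let $\nu$ be uniform on $\{\pm\sqrt{\lambda t}/\rho\}^d\subset\mathcal A$. Then

$$\log\frac{K\pi}{K\nu}(x)=\sum_{i=1}^d\Big[\frac\lambda2-\log\cosh\big(x_i\sqrt{\lambda/t}\big)\Big].$$

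Since $\log\cosh x\le x^2/2$ and $\mathbb E_\mu x_i^2=t(\lambda+u)$, its mean is at least $d\lambda(1-u-\lambda)/2=d(1-u)^2/8$. $\square$

*Proof of Proposition 8.* Let $f_s=\exp\big((Q_{V^{\rm soft}}(s,\cdot)-V^{\rm soft}(s))/\tau\big)$, a continuous probability density on $\mathcal A$. With $W=V-V^{\rm soft}$, condition (1) reads

$$\tau\log\frac{f_s(a)}{K\pi_s(a)}+\gamma\sum_{s'}p(s'\mid s,a)W(s')\le W(s),$$

with equality on $\operatorname{supp}\pi_s$.

Integrate the inequality against $f_s$. The first term becomes $\tau\,\mathrm{KL}(f_s\|K\pi_s)\ge0$, so $\min W\ge\gamma\min\{0,\min W\}$. Hence $W\ge0$.

Next integrate the equality against $\pi_s$ and apply Jensen's inequality:

$$(1-\gamma)\max W\le\tau\max_s\log\int\frac{f_s}{K\pi_s}\,\mathrm d\pi_s .$$

By (6), with $\mu_s=v\pi_s$,

$$\int\frac{f_s}{K\pi_s}\,\mathrm d\pi_s=\int\frac{f_s/(\varphi v)}{g_\sigma*\mu_s}\,\mathrm d\mu_s .$$

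Given $\varepsilon>0$, choose a continuous, compactly supported $\psi_s$ with $\psi_s>\sqrt{f_s}$ on $\mathcal A$ and $\|\psi_s\|_2^2\le1+\varepsilon$. As $t\to0$, we have $\varphi v\to1$ and $g_{\sigma/2}*\psi_s\to\psi_s$ uniformly on $\mathcal A$. Thus $f_s/(\varphi v)\le(g_{\sigma/2}*\psi_s)^2$ on $\mathcal A$ for all $t$ below a threshold that does not depend on the equilibrium. By (5), $\max W\le\tau\log(1+\varepsilon)/(1-\gamma)$. $\square$
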